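\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Free}{\mbox{\normalfont\textsc{Free}}}
\newcommand{\Wone}{\mbox{\normalfont\textsc{Wait}$_1$}}
\newcommand{\Wtwo}{\mbox{\normalfont\textsc{Wait}$_2$}}
\newcommand{\In}{\mbox{\normalfont\textsc{In}}}
\newcommand{\Instar}{\mbox{\normalfont\textsc{In}$^*$}}

\title{Self-Stabilising Maximal Independent Set Selection\\
by Beeps in Unknown Networks:\\
Logarithmic Time Is Possible with a Common Clock\\
and Impossible without One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jeavons, Scott and Xu showed that anonymous nodes which know nothing about their
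network, and communicate by beeps with collision detection, can select a maximal
independent set in $O(\log n)$ time. Their theorem requires all nodes to start
together, from properly initialised states.

We show that a common clock can replace both requirements. Our algorithm uses no
information about the network and no collision detection. The nodes that are
initially awake may be in arbitrary states, and an adaptive adversary chooses
when the others wake up. With high probability, every node holds its final,
correct output $O(\log n)$ time steps after it wakes. This is optimal. It
improves the $O(\log^2 n)$ bound of Afek et al.\ for arbitrary wake-up with a
common clock.

We also show that the clock cannot be dropped. On a single beeping channel,
every self-stabilising algorithm with no common clock and no information about
the network needs $\omega(\log n)$ time, even with collision detection and
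unbounded memory. For logarithmic time, these results answer a question of
Giakkoupis, Turau and Ziccardi.
\end{abstract}

\section{Introduction}

Selecting a \emph{maximal independent set} (MIS) is the basic way for a network
to break symmetry locally. It can be done in logarithmic time when nodes exchange
messages~\cite{ABI,Luby}. Jeavons, Scott and Xu~\cite{JSX}, building on a study
of cell differentiation in the fruit fly~\cite{Fly}, achieved the same time when
a node can only emit a beep and sense whether any neighbour has done so. In their
algorithm each node lowers its probability of beeping when it hears a beep, and
raises it otherwise. Their main theorem states that this feedback selects an MIS
in $O(k\log n)$ time, with probability $1-O(n^{-k})$, on every $n$-node graph.
The nodes need no information about the graph.

That theorem depends on a clean start: all nodes begin in the same time step,
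with probabilities above a fixed positive constant. Both conditions matter.
A stream of late arrivals can keep a neighbourhood noisy however far the earlier
nodes back off. A node whose stored probability has been corrupted can take
arbitrarily long to recover. The known logarithmic-time remedy is a floor on the
probabilities, computed from a bound on the maximum degree~\cite{GTZ}.
Giakkoupis, Turau and Ziccardi~\cite{GTZ} ask whether fast recovery from
arbitrary states is possible with no information about the network.

\subsection{Our Results}

Our main result (Theorem~\ref{thm:main}) removes both start-up conditions,
assuming only that the nodes can read the number of the current time slot. A
simultaneous start provides such a clock, so this setting contains that
of~\cite{JSX}. Initial states are arbitrary, and an adaptive adversary may keep
switching nodes on and off. From any moment, with probability at least
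$1-\varepsilon$, a node that stays awake obtains a stable, locally correct output
within $O(\log(n_v/\varepsilon))$ slots. Here $n_v\le n$ is the number of nodes
within distance two of it. The output persists for as long as the MIS node
responsible for it stays awake. No collision detection is needed.

If collision detection is available, states are not corrupted and no node is
switched off, then decisions can be made irrevocable and always correct. With a
simultaneous start the nodes can then halt, which recovers the time bound
of~\cite{JSX} (Corollary~\ref{cor:cd}). We do not retain the constant bound
of~\cite{JSX} on the expected number of beeps per node.

Our second result (Theorem~\ref{thm:lower}) shows that, with neither a common
clock nor information about the network, no algorithm recovers from arbitrary
states in $O(\log n)$ time. The bound is $\omega(\log n)$; we do not determine
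whether polylogarithmic time is possible in that setting.

The analysis also gives $O(\log n)$ time without a clock in three settings where
the nodes have other help: a polynomial bound on the maximum degree, a polynomial
bound on their own degree, or the guarantee that beeps wake sleeping neighbours
(Theorem~\ref{thm:other}).

The new step in the algorithm is a two-slot test that lets a node raise its
probability. The test needs no estimate of any degree. Whatever the adversary
does, it adds only a small expected amount of probability to any neighbourhood.
We show with a potential function that feedback absorbs such additions.

\section{Preliminaries}

The network is a graph $G=(V,E)$ with $n$ vertices and maximum degree $\Delta$.
We write $\Gamma(v)$ for the set of neighbours of $v$, $\deg(v)$ for its size,
and $n_v$ for the number of vertices at distance at most two from $v$, including
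$v$. Logarithms are natural unless a base is shown. Throughout,
$0<\varepsilon\le1/2$.

\subsection{Maximal Independent Set Selection}

At each moment a node is awake or asleep. An awake node whose current output says
that it is in the set is called a \emph{member}.

\begin{definition}[Settled nodes]
A \emph{leader} is a member none of whose neighbours is a member. An awake node
is \emph{settled} if it is a leader or is adjacent to one.
\end{definition}

Every awake node is settled if and only if the members form an MIS of the graph
induced by the awake nodes.

\subsection{Distributed Computation Model}

We use the beeping model~\cite{CK,Afek}. Nodes are anonymous, run the same
program, and have private random bits. Time is divided into synchronous
\emph{slots}. In each slot an awake node either beeps or listens. A listening node
learns whether at least one neighbour beeped. With \emph{collision detection}, a
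beeping node learns this too. Unless we say otherwise, nodes have no information
about $G$.

An adversary chooses the nodes that are awake at the outset, and gives them
arbitrary states. (An algorithm that recovers from this is
\emph{self-stabilising}. A later corruption of memory is treated as a new
outset.) Between slots the adversary may switch nodes off, and may wake nodes,
which then start in a default state. It sees the entire past, but not future
random bits.

A \emph{common clock} is a slot counter that all awake nodes can read, and on
which they agree, as in the synchronous clocks model of~\cite{Afek}. Its initial
value is arbitrary, so it says nothing about $n$ or about when the execution
began.

\section{Related Results}

\subsection{Simultaneous Start}

The $O(\log n)$ bound of~\cite{JSX} is optimal, since a graph of $n/2$ disjoint
edges requires $\Omega(\log n)$ slots~\cite[Section~4.1]{Afek}. This holds with a
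simultaneous start, and hence with a common clock. Ghaffari~\cite{Gh16,Gh17}
proved local bounds of the form $O(\log\Delta+\log(1/\varepsilon))$ for feedback
algorithms, and Casteigts et al.~\cite{CMRZ} greatly reduced the constant
in~\cite{JSX}. Holzer and Lynch~\cite{HL} obtained the local bound
$O((\log\Delta+\log(1/\varepsilon))\log(1/\varepsilon))$ without collision
detection.

\subsection{Arbitrary Wake-Up and Self-Stabilisation}

Afek et al.~\cite{Afek} proved that, under adversarial wake-up with no clock and
no information, irrevocable decisions need $\Omega(\sqrt{n/\log n})$ slots. They
gave polylogarithmic algorithms under several additional assumptions.
Giakkoupis, Turau and Ziccardi~\cite{GTZ} made the algorithm of~\cite{JSX}
self-stabilising, given bounds on degrees. They observed that the lower bound
of~\cite{Afek} does not apply when all nodes are awake from the outset.
Table~\ref{tab:known} compares these results with ours.

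\begin{table}[ht]
\centering
\small
\caption{Time for MIS selection by beeps, with high probability. Known bounds on
degrees or on $n$ are assumed polynomial in $n$. CD marks earlier results that
use collision detection. Our upper bounds do not use it, and our lower bound
allows it.\label{tab:known}}
\vspace{2mm}
\begin{tabular}{|l|l|l|l|}
\hline
Start & Help given to nodes & Earlier bound & This paper\\
\hline\hline
Simultaneous & None & $O(\log n)$, CD \cite{JSX} & \\ \hline
Any wake-up & Common clock & $O(\log^2 n)$ \cite{Afek} & $O(\log n)$\\ \hline
Any wake-up and states & Common clock & & $O(\log n)$\\ \hline
Any states & None & & needs $\omega(\log n)$\\ \hline
Any wake-up and states & Bound on $n$ & $O(\log^3 n)$ \cite{Afek} & $O(\log n)$\\ \hline
Any states & Bound on $\Delta$ & $O(\log n)$, CD \cite{GTZ} & $O(\log n)$\\ \hline
Any states & Bound on own degree & $O(\log n\log\log n)$, CD \cite{GTZ} & $O(\log n)$\\ \hline
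Wake-on-beep & None & $O(\log^3 n)$; $O(\log^2 n)$, CD \cite{Afek} & $O(\log n)$\\ \hline
\end{tabular}
\end{table}

A self-stabilising two-state process that needs no information is fast on several
classes of graphs~\cite{GZ}, but not on all graphs~\cite{BEL}. Logarithmic time in
changing networks is known with richer communication, namely longer
messages~\cite{BKM} or many distinguishable notes~\cite{IL}. For contention
resolution on one shared channel, Cai et al.~\cite{Cai} separate the models with
and without a global clock.

Several of our ingredients come from these papers. The feedback rule, the notion
of a light vertex and the proof of Lemma~\ref{lem:light} are from~\cite{JSX}.
Members that listen at random to discover conflicts appear in~\cite{Afek}, and
floors on the probabilities in~\cite{GTZ}. The papers~\cite{Afek,Cai} use a clock
to coordinate guesses of the network size. Relaying a beep over two hops, and a
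potential that combines a node's probability with that of its neighbourhood,
appear in~\cite{CMRZ}. Our lower bound borrows from~\cite{Afek} the use of cliques
divided into groups. There the adversary times the noise by waking the cliques.
Here all nodes are awake, and the network has to produce the timing itself.

\section{Algorithm for MIS Selection}

The algorithm is shown in Table~\ref{tab:alg}. Round $r\ge1$ consists of slots
$3r$, $3r+1$ and $3r+2$. A node woken during a round stays silent, and is regarded
as asleep, until the next round begins.

\begin{table}[ht]
\centering
\caption{The algorithm at each node, in round $r$.\label{tab:alg}}
\vspace{2mm}
\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Global constant:} $\beta=2^{-20}$.

\textbf{Local variables:} a probability $p\in[0,1/2]$, by default $0$;\\
a mode in $\{\Free,\Wone,\Wtwo,\In,\Instar\}$, by default \Wtwo.

\textbf{Output:} the node is a member when its mode is \In\ or \Instar.

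\medskip
CONTEST (first slot)
\begin{enumerate}\itemsep0pt
\item Beep with probability $p$ in mode \Free, $1/2$ in mode \In, $1$ in mode
\Instar, and $0$ in the other modes. Listen if not beeping.
\item If the node is \Free, listened and heard nothing, set
$p\leftarrow\min\{2p,1/2\}$. Otherwise set $p\leftarrow p/2$.
\item If it beeped, enter mode \In. If it listened and heard a beep, enter \Wtwo.
Otherwise make the transition $\Wtwo\to\Wone$, $\Wone\to\Free$,
$\Free\to\Free$ or $\In\to\Instar$.
\end{enumerate}
PROBE (second slot)
\begin{enumerate}\itemsep0pt\setcounter{enumi}{3}
\item Let $h(r)$ be the largest power of two dividing $r$, and let $q=2^{-h(r)}$.
Beep with probability $q$, and otherwise listen.
\end{enumerate}
ECHO (third slot)
\begin{enumerate}\itemsep0pt\setcounter{enumi}{4}
\item If the node beeped or heard a beep in the probe slot, beep.
\item Otherwise listen, and if nothing is heard set $p\leftarrow\max\{p,\beta q\}$.
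\end{enumerate}
\end{minipage}}
\end{table}

The contest is the feedback step. A member never stays silent in two consecutive
contests, which keeps its non-member neighbours waiting. The probe and echo supply
probability to nodes that have too little.

By an \emph{intervention} we mean one of the following changes between contests:
switching a node off, waking a node in mode \Wtwo, or raising a value of $p$ (to
at most $1/2$). The probe, the echo and the adversary affect the contests only
through interventions.

\begin{lemma}\label{lem:inv}
From any initial states, and under any interventions, the following holds at all
times after the second contest.
\begin{itemize}
\item[\rm(I)] Every awake non-member adjacent to a node in mode \In\ is in mode
\Wtwo. Every awake non-member adjacent to a node in mode \Instar\ is in mode
\Wone\ or \Wtwo.
\end{itemize}
While {\rm(I)} holds, a leader remains a leader until it is switched off.
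\end{lemma}

\begin{proof}
Interventions preserve each part of (I). After any contest, a node in mode \In\
has just beeped, so its non-member neighbours have listened and entered \Wtwo.
This gives the first part. A node in mode \Instar\ was in mode \In\ before the
last contest. If that contest was not the first, then each of its present
non-member neighbours either was in \Wtwo\ before it, or was a member and has just
entered \Wtwo. This gives the second part.

By (I), the neighbours of a leader do not beep in the next contest. So they do not
become members, and the leader hears nothing and stays a member.
\end{proof}

From now on we count a node as settled only once (I) holds. A settled node then
stays settled, with the same output, until it or its leader is switched off.

Before analysing the running time, we show that the use of the clock in line~4
cannot be avoided.

\subsection{Lower Bound without a Common Clock}

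A \emph{clockless algorithm} has a countable set of states, each with an output.
In each slot a node chooses its action from a distribution that depends on its
state. It receives a bit, equal to $1$ if some neighbour beeped, whether or not it
beeped itself. It then draws a new state from a distribution that depends on its
state, its action and this bit. The rules are the same on all graphs. A node may
keep counters, but they are part of its state and so can be corrupted. In this
section all nodes are always awake.

Let $\tau(n)$ be the least $t\ge1$ with the following property: on every graph
with at most $n$ vertices, from all initial states, and for each $t'\ge t$, the
members after slot $t'$ form an MIS with probability at least $2/3$. Put
$\tau(n)=\infty$ if there is no such $t$. (Adding isolated vertices shows that
``exactly $n$'' gives the same function.)

\begin{theorem}\label{thm:lower}
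Every clockless algorithm satisfies $\tau(n)/\log n\to\infty$.
\end{theorem}

We may assume that $k=\tau(2)$ is finite. To \emph{feed} a binary word to a node
is to run the node with the letters of the word as its received bits, whatever it
does. We often use the fact that, of two or more independent and identically
distributed outputs, exactly one says ``member'' with probability at most $1/2$.

\begin{lemma}\label{lem:limit}
Either $\tau(n)>n$ for all large $n$, or there are distributions
$\mu_1,\mu_2,\dots$ on states with the following properties. Let $\pi_j(x)$ be the
probability that a node started from $\mu_j$ and fed the word $x$ beeps in slot
$|x|+1$. Then $\pi(x)=\lim_j\pi_j(x)$ exists for every $x$, and
\begin{enumerate}
\item[\rm(i)] $\pi(1^tx)=\pi(x)$ and $\pi(1^t)=0$ for all $t\ge0$ and all $x$;
\item[\rm(ii)] for every $x$ there is an $i$ with $0\le i<k$ and $\pi(x0^i)>0$.
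\end{enumerate}
\end{lemma}

\begin{proof}
Fix a state. Let $\nu_m$ be the distribution obtained from it by feeding a
uniformly random number of ones, between $0$ and $m-1$. Feeding one more $1$
changes $\nu_m$ by at most $1/m$ in total variation. By a diagonal argument we
choose a subsequence $(\mu_j)$ of $(\nu_m)$ along which all the limits $\pi(x)$
exist. Then $\pi(1x)=\pi(x)$ for all $x$.

Let $\rho$ be the probability that a node, started in a given state and fed zeros,
beeps within $k$ slots. Start both ends of a single edge in that state. They
behave as two independent nodes fed zeros unless one of those nodes beeps. Hence
$2/3\le1/2+2\rho$, and $\rho\ge1/12$. This holds for every state, so
$\sum_{i<k}\pi_j(x0^i)\ge1/12$, which gives (ii).

Finally, suppose that the common value $\pi_0$ of the $\pi(1^t)$ is positive.
Given $n$, choose $j$ with $\pi_j(1^t)\ge\pi_0/2$ for all $t<n$. Feed ones to $n$
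independent nodes started from $\mu_j$. With probability at least
$1-2n(1-\pi_0/2)^{\lfloor n/2\rfloor}=1-o(1)$, at least two of them beep in each
of the first $n$ slots. On this event their behaviour is also their execution on
the complete graph $K_n$. So the members of $K_n$ after slot $n$ form an MIS with
probability at most $1/2+o(1)$, and $\tau(n)>n$ for large $n$.
\end{proof}

We assume the second alternative from now on. Thus there are nodes that keep quiet
under uninterrupted noise, but may beep once $k$ silent slots occur.

A \emph{network} will mean a graph together with initial states, both possibly
random. A set of vertices \emph{beeps} when at least one of its vertices does. A
\emph{block} is a clique on $M^2$ vertices, divided into $M$ \emph{groups} of size
$M$. To \emph{attach} a block to a set is to add all edges between them. Intervals
below are intervals of slots.

\begin{lemma}\label{lem:block}
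Fix $\ell$, and let $M$ be sufficiently large in terms of $\ell$ and the
algorithm. For each $t\ge0$ there is a distribution $\mu$ on states with the
following property. Let $Y_1,\dots,Y_m$, where $m\le M$, be vertex sets in a
network $H$. Attach a new block $C_i$ to each $Y_i$, with initial states drawn
independently from $\mu$. There is an event $\mathcal G$ of probability at least
$0.99$ such that, if $\mathcal G$ occurs and every $Y_i$ beeps in every slot of
$[1,t]$ when $H$ runs alone, then:
\begin{enumerate}
\item[\rm(a)] no block beeps during $[1,t]$;
\item[\rm(b)] in each slot of $(t,t+\ell]$, and for each block, either all of its
groups beep or none does;
\item[\rm(c)] each set $Y_i\cup C_i$ beeps at least once in any $k$ consecutive
slots of $(t,t+\ell]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix in advance the initial state and all random choices of each new node, so that
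its next action is a function of the word it has received. Let $\mathcal G$ be the
event that
\begin{itemize}
\item no new node beeps after receiving $1^s$ with $s<t$, or after receiving
$1^tx$ with $|x|<\ell$ and $\pi(x)=0$; and
\item for each $x$ with $|x|<\ell$ and $\pi(x)>0$, every group contains a node
that beeps after receiving $1^tx$.
\end{itemize}
Let $\eta$ be the least positive value of $\pi(x)$ with $|x|<\ell$ (or $1$ if
there is none). Take $\mu=\mu_j$ with $j$ large in terms of $t$, $\ell$ and $M$.
By Lemma~\ref{lem:limit}(i), the first condition fails with probability at most
$0.005$, and the second with probability at most $2^\ell M^2(1-\eta/2)^M$. The
latter is at most $0.005$ for large $M$.

As long as the blocks are silent, $H$ behaves as it does alone. So (a) follows by
induction on the slot, and every new node receives $1^t$. Suppose that all nodes
of $C_i$ have received the same word $1^tx$, with $|x|<\ell$. If $\pi(x)>0$, then
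all groups beep, and every node of $C_i$ receives $1$. If $\pi(x)=0$, then none
beeps, and they all receive the same bit from $Y_i$. This proves (b) by induction.
If $Y_i\cup C_i$ were silent for $k$ slots following the word $1^tx$, we would
have $\pi(x0^s)=0$ for all $s<k$, contrary to Lemma~\ref{lem:limit}(ii). This
proves (c).
\end{proof}

To \emph{advance} a network by $u$ slots is to run it for $u$ slots and take the
resulting states as initial states. Its slot $s$ then has the distribution of the
original slot $s+u$. This is where we use the absence of a clock.

\begin{definition}
A \emph{jammer} of length $t$ and cost $c\ge1$ is a network with at most $cM^3$
vertices, together with disjoint vertex sets $Y_1,\dots,Y_M$, such that the union
of the $Y_i$ is covered by at most $c$ cliques and, with probability at least
$1/2$, every $Y_i$ beeps in every slot of $[1,t]$.
\end{definition}

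An independent set meets at most $c$ of the $Y_i$. So when $c$ is much smaller
than $M$, a node joined to a typical $Y_i$ hears only noise although it has no
neighbour in the MIS. The idea of the proof is to lengthen a jammer by many slots
while multiplying its cost by a factor that is subexponential in the gain. Blocks
attached to the jammer supply the later beeps, and advanced copies fill the gaps
between them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $0<\delta<1$. Choose positive integers $z$ and $L$ such that
\begin{align}
k\sum_{u\ge0}(u+6)e^{-\delta(z+u)}&\le0.1, \label{eq:z}\\
30k(z+k)(D+5)^4&\le e^{\delta D}\qquad\text{for all }D\ge L. \label{eq:L}
\end{align}
We use Lemma~\ref{lem:block} with $\ell=\max\{L,z\}+k$. Let $T$ be a sufficiently
large integer, and let $M=\lceil e^{7\delta T}\rceil$. We shall show that
\begin{equation}\label{eq:goal}
\tau(n)>T\qquad\text{whenever }n\ge e^{28\delta T}.
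\end{equation}
This gives $\liminf\tau(n)/\log n\ge1/(28\delta)$, and $\delta$ is arbitrary.

The empty network is a jammer of length $0$ and cost $1$. Hence there is a largest
$t<T$ for which there is a jammer of length $t$ and cost $c\le e^{2\delta t}$. Fix
such a jammer.

Attach a block $C_i$ to each $Y_i$, and call the resulting network $S$. It has at
most $2cM^3$ vertices. Independently of $S$ and its execution, choose $i$
uniformly and then a group of $C_i$ uniformly. Let $X$ be the union of $Y_i$ and
this group. An independent set of $S$ meets at most $c$ of the $Y_i$ and at most
one group of each block. So it meets $X$ with probability at most $2c/M$.

By Lemma~\ref{lem:block}, with probability at least $0.49$ the set $X$ beeps in
every slot of $[1,t]$ and in some slot of $(t+L,t+L+k]$. Let $a(s)$ be the
probability that $X$ beeps in slot $s$. Choose $t^*\in(t+L,3T]$ to maximise
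$a(s)e^{\delta s}$ over this interval, and put $D=t^*-t>L$ and $a^*=a(t^*)$. Some
$s\in(t+L,t+L+k]$ has $a(s)\ge1/(3k)$, so
\[
1/a^*\le3ke^{\delta D}.
\]

For each $u=0,\dots,D-1$, take $\lceil(u+5)/a^*\rceil$ independent copies of
$(S,X)$, each advanced by $u$ slots. Let $H$ be their disjoint union, and let
$X_H$ be the union of their sets $X$. The number $Q$ of copies satisfies
\begin{equation}\label{eq:Q}
Q\le D(D+5)/a^*\le3k(D+5)^2e^{\delta D}.
\end{equation}

\begin{claim}\label{cl:jam}
With probability at least $0.95$, the set $X_H$ beeps in every slot of $[1,t^*]$.
\end{claim}

The copies advanced by $u$ all miss slot $t^*-u$ with probability at most
$e^{-(u+5)}$. At least five copies are not advanced, and each of them covers all
of $[1,t]$ with probability at least $0.49$. The failure probability is therefore
at most $\sum_{u\ge0}e^{-(u+5)}+0.51^5<0.05$. This proves Claim~\ref{cl:jam}.

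\begin{claim}\label{cl:long}
We have $t^*\ge T$.
\end{claim}

Suppose that $t^*<T$. We construct a jammer of length $t^*$ and cost at most
$e^{2\delta t^*}$, contradicting the choice of $t$.

For $z<y\le z+k$ and $0\le u<D$, the slot $t^*+y+u$ lies in $(t+L,3T]$. By the
choice of $t^*$, we have $a(t^*+y+u)\le a^*e^{-\delta(z+u)}$. There are at most
$(u+6)/a^*$ copies advanced by $u$. So, by~\eqref{eq:z}, when $H$ runs alone the
set $X_H$ is silent throughout $(t^*+z,t^*+z+k]$ with probability at least $0.9$.

Attach one block $C$ to $X_H$, using Lemma~\ref{lem:block} with $t^*$ in place of
$t$. Call the resulting network $B$. It has at most $3QcM^3$ vertices. With
probability at least $1/2$, the silence just described, the event of
Claim~\ref{cl:jam} and the event $\mathcal G$ all occur. In that case $C$ beeps
during $(t^*,t^*+z+k]$. For otherwise, by (a), $H$ would behave as it does alone
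up to the end of this interval, and $X_H\cup C$ would be silent for $k$ slots,
contrary to (c). By (b), all groups of $C$ then beep together. Hence there is a
fixed slot $s^*>t^*$ in which all groups of $C$ beep with probability at least
$1/(2(z+k))$.

Now take two independent copies of the original jammer. For each $s\in(t,t^*]$,
add $2(z+k)(D+2)$ independent copies of $B$, each advanced by $s^*-s$ slots. Let
$Y_i'$ be the union of the two copies of $Y_i$ and the $i$th groups of all the
copies of $C$. The probability that some $Y_i'$ misses some slot of $[1,t^*]$ is
at most $1/4+De^{-(D+2)}\le1/2$.

We have used $Q'\le2(z+k)(D+5)^2$ copies of $B$. The new network has at most
$(2+3QQ')cM^3$ vertices, and the $Y_i'$ are covered by $2c+Q'$ cliques. So it is a
jammer of length $t^*$ and cost $5QQ'c$. By~\eqref{eq:Q} and~\eqref{eq:L},
\[
5QQ'c\le30k(z+k)(D+5)^4e^{\delta D}c\le e^{2\delta D}e^{2\delta t}=e^{2\delta t^*}.
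\]
This proves Claim~\ref{cl:long}.

\medskip
To finish, add two adjacent vertices to $H$ and join both to all of $X_H$. Start
them independently from $\mu_j$, with $j$ so large that, when they are fed ones,
neither beeps during $[1,T]$ with probability at least $0.99$. By
Claims~\ref{cl:jam} and~\ref{cl:long}, with probability at least $0.94$ the first
$T$ slots consist of $H$ running alone and the two new nodes being fed ones.

On this event, the members after slot $T$ can form an MIS only in one of two ways.
The first is that exactly one of the two fed nodes is a member. This has
probability at most $1/2$. The second is that the members of $H$, run alone, form
an independent set that meets $X_H$. The choices of the sets $X$ are independent
of that execution, so this has probability at most $2Qc/M$. By~\eqref{eq:Q}
and~\eqref{eq:L}, we have $Qc\le e^{2\delta t^*}\le e^{6\delta T}$, and so
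$2Qc/M\le0.01$ for large $T$.

The members therefore form an MIS with probability at most $0.06+0.5+0.01<2/3$.
The same bound holds for some fixed outcome of the graph and initial states. The
number of vertices is at most $2QcM^3+2\le e^{28\delta T}$ for large $T$. This
proves~\eqref{eq:goal}.
\end{proof}

\subsection{Time Complexity with a Common Clock}

We now return to the algorithm in Table~\ref{tab:alg}.

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that the following holds for the algorithm
in Table~\ref{tab:alg}, on any graph, from any initial states and against any
adversary. Condition on the history up to any moment at which the node $v$ is
awake. Then, with probability at least $1-\varepsilon$, the node $v$ is settled or
switched off at some time in the next $K\log(n_v/\varepsilon)$ slots. Once
settled, it stays settled, with the same output, until it or its leader is
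switched off.
\end{theorem}

We make no attempt to optimise $K$. The proof rests on two lemmas about contests,
neither of which involves the clock. We put $p(u)=0$ when $u$ is asleep.

\begin{definition}
At the start of a contest, a node is \emph{light} if it is in mode \Free\ and the
probability that none of its neighbours beeps in this contest exceeds $1/8$.
\end{definition}

\begin{lemma}\label{lem:light}
Suppose that {\rm(I)} holds, and let $\Lambda$ be the sum of $p(u)$ over the light
nodes $u\in\Gamma(v)\cup\{v\}$. With probability at least $(1-e^{-\Lambda})/8$,
one of these nodes is a leader at the end of the contest.
\end{lemma}

\begin{proof}
List these nodes as $u_1,\dots,u_m$. Let $E_i$ be the event that $u_i$ beeps and
$u_1,\dots,u_{i-1}$ do not. These events are disjoint, and their union has
probability $1-\prod_i(1-p(u_i))\ge1-e^{-\Lambda}$. Nodes act independently, so
conditioning on $E_i$ can only increase the probability that no neighbour of $u_i$
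beeps. That probability therefore exceeds $1/8$. By (I), the node $u_i$ had no
member as a neighbour. So if it beeps and its neighbours do not, it becomes a
leader.
\end{proof}

Fix a node $v$. For each gap between consecutive contests, define the
\emph{inflow} $J$ to be the sum, over $u\in\Gamma(v)$, of the positive part of the
change in $p(u)$ across the gap. Put $J=0$ if $v$ is switched off during the gap.

\begin{lemma}\label{lem:drift}
Let $\gamma=2^{-27}$. Suppose that at the start of some contest {\rm(I)} holds and
$v$ is awake with $p(v)\ge p_0>0$. Suppose also that every later inflow has
expectation at most $\beta$, given the history up to the end of the preceding
contest. Then the probability that $v$ stays awake and unsettled throughout the
next $t$ contests, and the gaps following them, is at most
\[
\left(\frac{2^{12}(\deg(v)+1)}{p_0}\right)^{\gamma}e^{-\gamma t/1000}.
\]
\end{lemma}

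\begin{proof}
Give each node $u$ the \emph{weight} $w(u)$ equal to $p(u)+1/8$ in mode \In, to
$p(u)+5/32$ in mode \Instar, and to $p(u)$ otherwise. Put
\[
W=\sum_{u\in\Gamma(v)}w(u),\qquad b=2^{-8},\qquad Z=W+b,\qquad \kappa=1/100 .
\]
Let $y$ equal $p(v)$ if $v$ is in mode \Free, $p(v)/4$ if it is in mode \Wone, and
$p(v)/16$ otherwise. Our potential is
\[
\Phi=(Zy^{-\kappa})^\gamma .
\]

Consider a contest at whose start $v$ is awake and unsettled, and condition on the
history so far. A superscript $+$ denotes a value just after the contest. Let $J$
be the inflow in the following gap, and let $U$ be the event that $v$ stays awake
and unsettled until the next contest starts. Put
\[
A=(Z^++J)/Z,\qquad B=y/y^+ .
\]
On $U$, the interventions increase $Z$ by at most $J$ and do not decrease $y$. So
the potential at the start of the next contest is at most
$\Phi A^\gamma B^{\kappa\gamma}$. Let $\Lambda$ be as in Lemma~\ref{lem:light}.

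\begin{claim}\label{cl:weight}
$\E[Z^++J]\le\frac{13}{16}W+2\min\{\Lambda,W\}+b+\beta$.
\end{claim}

We consider each awake neighbour $u$ of $v$, and write $p=p(u)$.
\begin{itemize}
\item In modes \Wone\ and \Wtwo, the weight is halved.
\item In mode \Instar, we have $w^+(u)=p/2+1/8\le\frac{13}{16}(p+5/32)$.
\item In mode \In, the node $u$ is not a leader, because $v$ is unsettled. So some
neighbour of $u$ beeps with probability at least $1/2$. Thus $u$ stays in mode
\In\ with probability $1/2$, enters \Instar\ with probability at most $1/4$, and
otherwise enters \Wtwo. Hence
$\E w^+(u)\le p/2+\frac1{16}+\frac5{128}\le\frac{13}{16}(p+1/8)$.
\item If $u$ is \Free\ but not light, then $p$ is halved except with probability
at most $1/8$, and at most doubles. Also, $u$ becomes a member with probability
$p$. Hence $\E w^+(u)\le p/2+\frac18\cdot\frac32p+p/8=\frac{13}{16}p$.
\item If $u$ is light, then $\E w^+(u)\le2p+p/8\le\frac{13}{16}p+2p$.
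\end{itemize}
The sum of $p(u)$ over light neighbours is at most $\min\{\Lambda,W\}$. Adding
these bounds and $\E J\le\beta$ proves Claim~\ref{cl:weight}.

\begin{claim}\label{cl:step}
$\E[A^\gamma B^{\kappa\gamma}\mathbf 1_U]\le e^{-\gamma/1000}$.
\end{claim}

We have $1-\gamma-\kappa\gamma\ge1/2$, so H\"older's inequality bounds the
left-hand side by
\begin{equation}\label{eq:holder}
\bigl(\E A\cdot(\E B)^\kappa\bigr)^\gamma\,\Prob[U]^{1/2}.
\end{equation}
In a contest $p(v)$ falls by a factor of at most $2$, so $B\le32$ always. Note
also that $3\beta\le b/1000\le Z/1000$. There are three cases.

\emph{Case 1: $\Lambda\ge\beta$.} Claim~\ref{cl:weight} gives $\E A\le3$.
Lemma~\ref{lem:light} gives $\Prob[U]\le1-\beta/16$. Since $3\cdot32^\kappa<e^2$
and $\beta=128\gamma$, the bound~\eqref{eq:holder} is at most
$e^{2\gamma-\beta/32}=e^{-2\gamma}$.

\emph{Case 2: $\Lambda<\beta$ and $W\ge b$.} Here $W\ge Z/2$, so
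Claim~\ref{cl:weight} gives $\E A\le1-3/32+1/1000<0.91$. Since $32^\kappa<1.04$,
we have $\E A\cdot(\E B)^\kappa<0.95<e^{-1/1000}$.

\emph{Case 3: $\Lambda<\beta$ and $W<b$.} Claim~\ref{cl:weight} gives
$\E A\le1.001$. Every member has weight at least $1/8$, so no neighbour of $v$ is
a member. As $v$ is unsettled, it is not a member either. The probability that a
neighbour of $v$ beeps is at most $W<b$. If $v$ is \Free, it is therefore light,
and $p(v)\le\Lambda<\beta$. So, with probability at least $1-b-\beta$, the node
$v$ listens and hears nothing. In each of the modes \Free, \Wone\ and \Wtwo, this
gives $y^+=2y$. Hence $\E B\le1/2+32(b+\beta)\le3/4$, and
\[
\E A\cdot(\E B)^\kappa\le1.001\cdot(3/4)^{1/100}<0.999<e^{-1/1000}.
\]
This proves Claim~\ref{cl:step}.

\medskip
Let $U_t$ be the event in the statement of the lemma, and let $\Phi_t$ be the
potential after $t$ contests and gaps. Iterating Claim~\ref{cl:step} gives
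$\E[\Phi_t\mathbf 1_{U_t}]\le\Phi_0e^{-\gamma t/1000}$. On $U_t$ we have
$\Phi_t\ge b^\gamma$. Initially $Z\le\deg(v)+1$ and $y^{-\kappa}\le16/p_0$. The
lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The last sentence of the theorem follows from Lemma~\ref{lem:inv}. After a
constant number of slots (I) holds, and $v$ takes part in every round until it is
switched off. We check the remaining hypotheses of Lemma~\ref{lem:drift}.

\begin{claim}\label{cl:inflow}
In every such round, the conditional expectation of the inflow is at most $\beta$.
\end{claim}

Condition on the history up to the start of the probe slot, and let $d$ be the
number of neighbours of $v$ taking part in that slot. Newly woken nodes have
$p=0$, so only these $d$ neighbours can contribute to the inflow, and each
contributes at most $\beta q$. Suppose that one of them beeps in the probe slot.
Then either $v$ is switched off before the echo, and $J=0$ by definition, or $v$
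beeps in the echo slot. In the second case no neighbour of $v$ raises its
probability in line~6, and again $J=0$. Therefore
\[
\E J\le\beta\,dq(1-q)^d\le\beta\,dq\,e^{-dq}\le\beta .
\]
This proves Claim~\ref{cl:inflow}.

\begin{claim}\label{cl:raise}
Let $h$ be the least power of two with $h\ge\log_2(2n_v/\varepsilon)$. With
probability at least $1-\varepsilon/2$, at the end of one of the next $2h$ rounds
either $p(v)\ge\beta2^{-h}$ or $v$ has been switched off.
\end{claim}

One of these rounds has $r\equiv h\pmod{2h}$, and hence $h(r)=h$. The probability
that some node within distance two of $v$ beeps in its probe slot is at most
$n_v2^{-h}\le\varepsilon/2$. If none does, then neither $v$ nor any neighbour of
$v$ beeps in the echo slot. So $v$, if still awake, raises $p(v)$ to at least
$\beta2^{-h}$. This proves Claim~\ref{cl:raise}.

\medskip
Apply Lemma~\ref{lem:drift} from the following round, with $p_0=\beta2^{-h}$. We
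have $h\le2\log_2(2n_v/\varepsilon)$ and $\deg(v)+1\le n_v$. So the bound in that
lemma falls to $\varepsilon/2$ after $O(\log(n_v/\varepsilon))$ further rounds.
Each round has three slots, and the theorem follows.
\end{proof}

\begin{corollary}\label{cor:global}
Let $n\ge2$ and $k\ge1$, and suppose that no node is switched off. With
probability at least $1-n^{-k}$, every node is permanently settled within
$K(k+2)\log n$ slots of waking (or of the outset, if it was awake then). The
largest of these delays has expectation $O(\log n)$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to each node at the moment when it wakes, with
$\varepsilon=n^{-(k+1)}$, and take a union bound. Summing the resulting tail
bounds over $k$ gives the expectation.
\end{proof}

\subsection{Irrevocable Decisions}

Without collision detection a node can never be certain that its output is
final~\cite[Section~4.1]{Afek}. With it, we can add this guarantee.

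\begin{corollary}\label{cor:cd}
Suppose that nodes have collision detection and a common clock, start in the
default state at adversarial times, and are never switched off by the adversary.
Then they can make irrevocable decisions that are always correct, with each node
$v$ deciding within $O(\log(n_v/\varepsilon))$ slots of waking with probability at
least $1-\varepsilon$. If all nodes start together, then no external clock is
needed, and each node can halt as soon as it decides.
\end{corollary}

\begin{proof}
Here (I) holds from the start. Add a fourth slot to each round. A member that has
detected no neighbouring beep in two consecutive contests decides to join the MIS,
and beeps in the fourth slot of that round and all later rounds. A node that hears
a beep in a fourth slot decides to stay out. The first three slots run as before.

Every member has beeped in one of the last two contests, so a node that decides to
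join is a leader. All decisions are therefore correct by Lemma~\ref{lem:inv}.
Conversely, the neighbours of a leader are silent in contests. So a settled node
decides within three rounds, and Theorem~\ref{thm:main} gives the time bound.

If all nodes start together, they can count slots themselves. A leader and its
remaining neighbours may then halt after its first announcement. For the other
nodes this amounts to switching off, which Theorem~\ref{thm:main} allows, and a
leader never halts before it has announced.
\end{proof}

\section{Algorithms without a Common Clock}

Lemma~\ref{lem:drift} applies to any method of supplying probability that keeps
the inflow small. In this section the nodes have neither a clock nor collision
detection. They run a contest (lines 1--3 of Table~\ref{tab:alg}) in every slot,
and use some other help in place of the probe and echo.

\begin{theorem}\label{thm:other}
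In each of the following settings there is an algorithm with the stated guarantee
for every node $v$, holding with probability at least $1-\varepsilon$.
\begin{enumerate}
\item[\rm(a)] All nodes know a number $D\ge\max\{\Delta,2\}$. Initial states and
the adversary are arbitrary. From any moment at which it is awake, $v$ is settled
or switched off within $O(\log(D/\varepsilon))$ slots.
\item[\rm(b)] Each node $u$ knows a number $D(u)\ge\max\{\deg(u),2\}$. All nodes
are always awake, and initial states are arbitrary. Then $v$ is permanently
settled within $O(\log(D(v)/\varepsilon))$ slots.
\item[\rm(c)] Nodes have no information, start in a default state and are never
switched off. A sleeping node is woken by the adversary, or in the slot after a
neighbour beeps. Then $v$ is permanently settled within
$O(\log((\deg(v)+1)/\varepsilon))$ slots of waking.
\end{enumerate}
\end{theorem}

\begin{proof}
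(a) On waking, and after each contest, a node sets
$p\leftarrow\max\{p,\beta/D\}$. Every inflow is at most
$\deg(v)\beta/D\le\beta$. After two slots Lemma~\ref{lem:drift} applies, with
$p_0=\beta/D$.

(b) After each contest, node $u$ sets $p\leftarrow\max\{p,\beta/D(u)^2\}$. Let
$T(u)\ge2$ be the time at which $u$ becomes settled, and put $\theta=\gamma/2000$.
We prove that
\begin{equation}\label{eq:moment}
\E e^{\theta T(v)}\le D(v)^8
\end{equation}
by induction on $D(v)$. The result then follows from Markov's inequality.

Write $D=D(v)$, and call a neighbour $u$ of $v$ \emph{low} if $D(u)^2<D$. Let $S$
be the maximum of $2$ and the times $T(u)$ of the low neighbours. This is a
stopping time, and it is almost surely finite by induction. After time $S$ the low
neighbours are never in mode \Free, so their values of $p$ affect no beep. We may
therefore omit their raises without changing the execution. The other neighbours
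produce an inflow of at most $\deg(v)\beta/D\le\beta$.

By Lemma~\ref{lem:drift} with $p_0=\beta/D^2$, given the history up to time $S$,
\[
\Prob[T(v)>S+t]\le(2^{33}D^3)^\gamma e^{-2\theta t}\le De^{-2\theta t}
\qquad(t\ge0).
\]
So the conditional expectation of $e^{\theta(T(v)-S)}$ is at most
$1+D(e^\theta-1)/(1-e^{-2\theta})\le1+D\le D^2$. By induction, each low neighbour
satisfies $\E e^{\theta T(u)}\le D^4$. Hence
\[
\E e^{\theta T(v)}\le D^2\,\E e^{\theta S}\le D^2\,(e^{2\theta}+D\cdot D^4)\le D^8,
\]
which is~\eqref{eq:moment}.

(c) We use the wake-up wave of~\cite{Afek}. A node whose first slot is $s$ beeps
in slot $s$, is idle in slot $s+1$, and joins the contests in slot $s+2$, in mode
\Wtwo\ with $p=1/2$. The first slots of adjacent nodes differ by at most one. So
no node hears a wake-up beep after it has joined the contests, and (I) always
holds among the nodes that have joined. If the first slot of $v$ is $s$, then at
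the start of slot $s+3$ all its neighbours have joined and $p(v)\ge1/4$. All later
inflows are zero, and Lemma~\ref{lem:drift} applies.
\end{proof}

When the numbers $D$ and $D(u)$ are polynomial in $n$, a union bound gives the
$O(\log n)$ bounds in the last four rows of Table~\ref{tab:known}.

\begin{thebibliography}{99}

\bibitem{Afek}
Afek, Y., Alon, N., Bar-Joseph, Z., Cornejo, A., Haeupler, B., Kuhn, F.: Beeping a
maximal independent set. Distributed Computing \textbf{26}, 195--208 (2013).
Section numbers refer to arXiv:1206.0150

\bibitem{Fly}
Afek, Y., Alon, N., Barad, O., Hornstein, E., Barkai, N., Bar-Joseph, Z.: A
biological solution to a fundamental distributed computing problem. Science
\textbf{331}, 183--185 (2011)

\bibitem{ABI}
Alon, N., Babai, L., Itai, A.: A fast and simple randomized parallel algorithm for
the maximal independent set problem. Journal of Algorithms \textbf{7}, 567--583
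(1986)

\bibitem{BKM}
Bamberger, P., Kuhn, F., Maus, Y.: Local distributed algorithms in highly dynamic
networks. arXiv:1802.10199 (2018)

\bibitem{BEL}
Brinker, L., Emek, Y., Louidor, O.: Self-stabilizing algorithms in the uniform
port model. arXiv:2607.08244 (2026)

\bibitem{Cai}
Cai, Z., Chen, K., Du, S., Kopelowitz, T., Pettie, S., Plosk, B.: Contention
resolution, with and without a global clock. arXiv:2602.12070 (2026)

\bibitem{CMRZ}
Casteigts, A., M\'etivier, Y., Robson, J.M., Zemmari, A.: Design patterns in
beeping algorithms: examples, emulation, and analysis. Information and Computation
\textbf{264} (2019). arXiv:1607.02951

\bibitem{CK}
Cornejo, A., Kuhn, F.: Deploying wireless networks with beeps. In: DISC 2010,
pp.~148--162

\bibitem{Gh16}
Ghaffari, M.: An improved distributed algorithm for maximal independent set. In:
SODA 2016

\bibitem{Gh17}
Ghaffari, M.: Distributed MIS via all-to-all communication. In: PODC 2017

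\bibitem{GTZ}
Giakkoupis, G., Turau, V., Ziccardi, I.: Self-stabilizing MIS computation in the
beeping model. In: DISC 2024, LIPIcs 319, article 28. arXiv:2405.04266

\bibitem{GZ}
Giakkoupis, G., Ziccardi, I.: Distributed self-stabilizing MIS with few states and
weak communication. In: PODC 2023. arXiv:2301.05059

\bibitem{HL}
Holzer, S., Lynch, N.: Beeping a maximal independent set fast. arXiv:1704.07133
(2017)

\bibitem{IL}
Irani, S., Luby, M.: Singing a MIS. arXiv:2512.03311 (2025)

\bibitem{JSX}
Jeavons, P., Scott, A., Xu, L.: Feedback from nature: simple randomised
distributed algorithms for maximal independent set selection and greedy colouring.
Distributed Computing \textbf{29}, 377--393 (2016)

\bibitem{Luby}
Luby, M.: A simple parallel algorithm for the maximal independent set problem.
SIAM Journal on Computing \textbf{15}, 1036--1053 (1986)

\end{thebibliography}
\end{document}
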